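# A converse to the information matrix equivalence in the presence of censoring, and a consistent information ratio test for survival copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2021) proved that a correctly specified survival copula has equal sensitivity and variability matrices under independent right censoring, and built an information ratio (IR) test on this equality. We determine when the implication can be reversed. Equality under one censoring distribution, or under finitely many, never implies correct specification. Equality under all censoring distributions does, for a class of bivariate one-parameter families that includes the Clayton, Frank, Gumbel, Joe and Gaussian copulas. More strongly, a given wrong copula violates the equality for almost every member of an explicit family of additional censoring distributions, which the analyst can impose on the data. As a consequence, the IR statistic computed after an arbitrarily small amount of additional random censoring is asymptotically normal under the null hypothesis and gives a consistent test.

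**Key words:** artificial censoring, Bartlett identities, cross-ratio, omnibus test, semiparametric copula.

## 1 Introduction

The log-likelihood $\ell$ of a regular, correctly specified model satisfies the two Bartlett identities
$$
\mathbb E[\ell']=0,\qquad \mathbb E[-\ell'']=\mathbb E[\ell'^2], \tag{1}
$$
where a prime denotes differentiation in the parameter. The second is the information matrix equivalence. White (1982) turned it into a specification test, and Presnell and Boos (2004) and Zhou et al. (2012) studied tests based on the ratio of its two sides. Versions for copulas are due to Huang and Prokhorov (2014), Zhang et al. (2016) and Prokhorov et al. (2019).

For censored survival times, Zhou (2021, Theorem 1) proved the equivalence in semiparametric copula models and derived the null distribution of the IR statistic. Sun et al. (2023) treated further kinds of censoring, including interval censoring and recurrent events. These results give a *necessary* condition for correct specification. The same is true of recent work on information matrix tests in other models (Golden and Hosseinpourkhoshkbari, 2026; Schumann, 2026). Zhou (2021, Section 2.2) also asserts that a misspecified copula makes the two matrices differ. Theorem 2 below shows that this assertion is false.

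Other tests for censored data exist. Shih (1998) and Glidden (1999) check the Clayton model. Gribkova and Lopez (2015) compare a parametric copula with a nonparametric estimate, and Escanciano and de Uña-Álvarez (2026) give omnibus kernel tests for parametric distributions under censoring and truncation. None of these addresses how much the equivalence itself reveals about the model.

Our starting point is that the analyst can always censor the data further, and that (1) must survive every such operation. We prove that this requirement characterizes the copula family (Theorem 1), and that no finite number of censoring distributions does (Theorem 2). To our knowledge, this is the first converse of the equivalence for copula models, and it leads to the first IR test for them that is proved consistent against general alternatives (Theorem 4). Our conditions allow unbounded scores. They therefore cover the Gumbel, Joe and Gaussian families, whose scores violate the continuity on the closed unit square assumed by Zhou (2021).

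Three ideas come from earlier work. Hjort (1992) studied pseudo-true parameters in survival models, which depend on the censoring under misspecification. Bierens (1990) and Stinchcombe and White (1998) showed that one randomly chosen moment condition can detect every fixed alternative. Prentice and Cai (1992) recovered a bivariate survival function from a Volterra equation, and one case of our uniqueness argument is of that type.

Section 2 states the converse. Section 3 studies the IR statistic and Section 4 the test. Section 5 treats five copula families, and Section 6 concludes. Proofs are in the Appendix.

## 2 Information Matrix Equivalence and Its Converse

### 2.1 Likelihood Function

Let $(T_1,T_2)$ be positive event times with continuous marginal survival functions $H_1,H_2$ and true survival copula $\mathbb C^0$. Let $(C_1,C_2)$ be censoring times. We observe $X_r=\min(T_r,C_r)$ and $\delta_r=I(T_r\le C_r)$. Put $Y_r=H_r(T_r)$ and $Z_r=H_r(C_r)$. Then $Y$ has distribution function $\mathbb C^0$, and almost surely
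$$U_r:=H_r(X_r)=\max(Y_r,Z_r),\qquad \delta_r=I(Y_r\ge Z_r).$$

The assumed family is $\mathbb C(u;\theta)$, with $\theta$ in an open interval $\Theta$. We write $\partial_r=\partial/\partial u_r$, $\mathbb C_r=\partial_r\mathbb C$ and $\mathbb C_{12}=\partial_1\partial_2\mathbb C$. The log-likelihood is
$$
\ell=\log L_\delta(\theta,U),\qquad L_{11}=\mathbb C_{12},\quad L_{10}=\mathbb C_1,\quad L_{01}=\mathbb C_2,\quad L_{00}=\mathbb C .
$$
The *observable region* is the open set
$$
\mathcal O=\{u\in(0,1)^2:\pi(u)>0\},\qquad \pi(u)=\Pr(Z_1<u_1,\ Z_2<u_2).
$$
If $u\in\mathcal O$, then $\mathcal O$ contains $[u_1,1)\times[u_2,1)$. The law of the data depends on $\mathbb C^0$ only through its values on $\mathcal O$ (Appendix A.1).

**Definition 1.** The family is *correctly specified* if $\mathbb C^0=\mathbb C(\cdot;\theta_0)$ on $\mathcal O$ for some $\theta_0\in\Theta$. Otherwise it is *misspecified*.

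Let $D=(D_1,D_2)$ be independent of $(T,C)$, with law $G$ on $(0,\infty]^2$. *Additional censoring by $G$* replaces $(X_r,\delta_r)$ by $(\min(X_r,D_r),\ \delta_rI(X_r\le D_r))$. This requires only the observed data, and it amounts to replacing $C_r$ by $\min(C_r,D_r)$. Write $\mathbb E_G$ for the resulting expectation, and
$$S_G(\theta)=\mathbb E_G[-\ell''],\qquad V_G(\theta)=\mathbb E_G[\ell'^2].$$
A *pseudo-true value* is a maximizer of $\mathbb E_G[\ell]$.

**Definition 2.** The equivalence *holds under $G$* if some $\theta\in\Theta$ satisfies both $\mathbb E_G[\ell']=0$ and $S_G(\theta)=V_G(\theta)$.

Equality of $S_G$ and $V_G$ at an interior pseudo-true value is a special case. The value of $\theta$ may change with $G$.

### 2.2 Regularity Conditions

Let $\Pi(u)=u_1u_2$. The following functions depend only on the assumed family:
$$
h_r=\frac{\mathbb C_r}{\mathbb C},\qquad \rho=\frac{\mathbb C\,\mathbb C_{12}}{\mathbb C_1\mathbb C_2},\qquad b_r=(\log h_r)',\qquad \kappa=(\log\rho)' .
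$$
Here $\rho$ is the cross-ratio of Oakes (1989). Define further
$$
\begin{aligned}
A&=\kappa b_2'-\kappa'b_2-b_2(\kappa+b_2)(\kappa+2b_1),\\
B&=\kappa b_1'-\kappa'b_1-b_1(\kappa+b_1)(\kappa+2b_2),\\
N&=-\frac{h_1B}{h_2A},\qquad M=\frac{(\rho-1)h_1}{\kappa}\Big\{\kappa+b_1-(\kappa+b_2)\frac BA\Big\},\\
\Omega&=\partial_1(M/N)-\partial_2M-\partial_1\partial_2\log|N| .
\end{aligned}\tag{2}
$$
Finally, let $t_*=\min\{1-u_r:\delta_r=1\}$, with $t_*=1$ if $\delta=(0,0)$, and let $\Lambda=1-\log t_*$. The letters $K$ and $m$ denote constants that may change from line to line.

- **R1** $(C_1,C_2)$ is independent of $(T_1,T_2)$ and has an arbitrary joint law with $\mathcal O\neq\emptyset$. Follow-up is finite: $C_r\le\tau_r$, where $H_r(\tau_r)>0$.
- **R2** $\mathbb C^0$ gives probability zero to the zero set of every real-analytic function $f\not\equiv0$ on $(0,1)^2$.
- **R3** $\mathbb C(\cdot;\theta_I)=\Pi$ for some $\theta_I$ that lies in $\Theta$ or is a finite endpoint of it. Put $\bar\Theta=\Theta\cup\{\theta_I\}$. The function $\mathbb C$ is real-analytic on a neighbourhood of $\bar\Theta\times(0,1)^2$, it has $\mathbb C_{12}>0$, and distinct points of $\bar\Theta$ give distinct copulas.
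- **R4** For each $\theta\in\bar\Theta$, the functions $\mathbb C'$ and $\mathbb C''$ are linearly independent, and both tend to $0$ as either argument tends to $1$.
- **R5** For $0\le k\le3$, $\partial_\theta^k\ell$ is continuous on $\Theta\times\{u\in(0,1]^2:t_*>0\}$. For every compact $\Theta_0\subset\Theta$ and $\epsilon>0$, $|\partial_\theta^k\ell|\le K\Lambda^m$ for $\theta\in\Theta_0$ and $u\in[\epsilon,1]^2$.
- **R6** For each $\theta\in\Theta\setminus\{\theta_I\}$, at least one of the following holds.
  - (a) $\kappa$ has no zeros, and $(\rho-1)h_r(\kappa+b_r)/\kappa$ is bounded on $[\epsilon,1)^2$ for $r=1,2$ and every $\epsilon>0$.
  - (b) None of $\rho-1$, $\kappa$, $A$, $B$, $\Omega$ vanishes identically.

R2 is the only restriction on the true copula. It holds if $\mathbb C^0$ has a density. It also holds if $\mathbb C^0$ has continuous partial derivatives, as Zhou (2021) assumes. In that case $Y_2$ given $Y_1$ has no atoms, while $f(u_1,\cdot)$ has countably many zeros for all but countably many $u_1$.

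R3–R6 concern only the family, and Section 5 verifies them. By analyticity, R6(b) can be checked at a single point. Some curvature condition such as R4 is necessary. If $\mathbb C$ is affine in $\theta$, as in the Farlie–Gumbel–Morgenstern family, then $-\ell''=\ell'^2$ identically and the equivalence carries no information.

### 2.3 The Converse

Enumerate the pairs of positive rationals as $d_1,d_2,\dots$. Fix summable constants $a_k>0$ and any law $G_0$ on $(0,\infty]^2$. The natural choice of $G_0$ is the unit mass at $(\infty,\infty)$, which adds no censoring. For independent uniform variables $W_1,W_2,\dots$ on $[0,1]$, define
$$
G_W=\frac{G_0+\sum_k a_kW_k\,\mathbf 1_{d_k}}{1+\sum_k a_kW_k}, \tag{3}
$$
where $\mathbf 1_d$ is the unit mass at $d$. The total variation distance from $G_W$ to $G_0$ is at most $\sum_ka_k$, which can be made as small as we like.

**Theorem 1 (Information Matrix Equivalence and Its Converse).** *Assume R1–R6.*

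1. *If the family is correctly specified, then for every $G$ the value $\theta_0$ is pseudo-true and $S_G(\theta_0)=V_G(\theta_0)$. If the observable region remains nonempty after the additional censoring, then $\theta_0$ is the only pseudo-true value and $S_G(\theta_0)>0$.*
2. *If the family is misspecified, then for almost every $W$ the equivalence fails under $G_W$.*

*Hence the following are equivalent: the family is correctly specified; the equivalence holds under every $G$; the equivalence holds under $G_W$ with positive probability.*

The first part is the implication of Zhou (2021), under our conditions. The second is proved in Appendix A along the following lines. Differentiating the two identities in (1) with respect to both censoring times gives two hyperbolic equations for $\mathbb C^0/\mathbb C$. By R6, their only common solution is the constant $1$. Analytic continuation in $\theta$ to the independence copula then controls the dependence of $\theta$ on $G$.

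The next theorem shows that infinitely many censoring distributions are needed if one wants to exclude all wrong copulas at once.

**Theorem 2.** *Assume R1 and R3–R5. Let $\theta_0$ be interior to a compact interval $\Theta_0\subset\Theta$, and let each of $G_1,\dots,G_J$ leave a nonempty observable region. There are true copulas $\mathbb C^0$, with smooth densities arbitrarily close in supremum norm to $\mathbb C_{12}(\cdot;\theta_0)$, for which the family is misspecified and yet, for every $j$, $\theta_0$ is the unique maximizer of $\mathbb E_{G_j}[\ell]$ on $\Theta_0$ and $S_{G_j}(\theta_0)=V_{G_j}(\theta_0)>0$.*

The proof is in Appendix B. The case $J=1$ with no additional censoring refutes the assertion mentioned in the Introduction.

## 3 Information Ratio Statistic under Additional Censoring

### 3.1 IR Statistic

Fix $G$ and a compact interval $\Theta_0\subset\Theta$. Given $n$ independent subjects, draw $D$ from $G$ independently for each one and censor accordingly. From now on $(X,\delta,U)$ refer to these data, and $\mathbb P_n$ is the sample average.

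We use the two-step estimator of Shih and Louis (1995). Let $\widehat H_r$ be the Kaplan–Meier estimator and $\widehat U_r=\widehat H_r(X_r)$. Let $\widehat\theta_n$ maximize $\mathbb P_n\ell(\theta,\widehat U)$ over $\Theta_0$. The IR statistic has its usual form:
$$
\widehat S_n=-\mathbb P_n\ell''(\widehat\theta_n,\widehat U),\qquad \widehat V_n=\mathbb P_n\ell'(\widehat\theta_n,\widehat U)^2,\qquad R_n=\widehat V_n/\widehat S_n .
$$

### 3.2 Asymptotic Properties

We add two conditions.

- **C1** For $k=1,2$, $r=1,2$ and every $\epsilon>0$, $\ (1-u_r)^{1/3}|\partial_r\partial_\theta^k\ell|\le K\Lambda^mt_*^{-2/3}$ on $\Theta_0\times[\epsilon,1)^2$.
- **C2** $\Pr\{\min(C_r,D_r)=\tau_r\}>0$ for $r=1,2$.

Under $G_W$, C2 reduces to $\Pr(C_r=\tau_r)>0$. This can be arranged by ending follow-up slightly earlier.

**Theorem 3.** *Assume R1, R3–R5, C1 and C2, and let $\mathbb C^0$ be any copula.*

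1. *If $f$ is a polynomial in $\ell,\ell',\ell'',\ell'''$, then $\sup_{\Theta_0}|\mathbb P_nf(\theta,\widehat U)-\mathbb E_Gf(\theta,U)|\to0$ in probability.*
2. *Suppose $\mathbb E_G[\ell]$ has a unique maximizer $\theta_0$ on $\Theta_0$, that $\theta_0$ is interior, and that $S_G(\theta_0)=V_G(\theta_0)>0$. Then $\sqrt n(R_n-1)$ converges in law to $\mathcal N(0,\sigma^2)$, with $\sigma^2$ given in (10).*
3. *If in addition the family is correctly specified and $G$ has an atom at every $d_k$, then $\sigma^2>0$.*

The proof is in Appendix C. It follows the general plan of Chen et al. (2010) and Zhou (2021), with weighted bounds to handle unbounded scores. Part 2 applies to the wrong copulas of Theorem 2. For those copulas the original IR statistic stays within $O_p(n^{-1/2})$ of its null value.

## 4 A Consistent Information Ratio Test

We calibrate by subsampling (Politis and Romano, 1994), which needs no model for the dependence between $C_1$ and $C_2$. Fix a level $\alpha\in(0,1)$ and block sizes $n_b\to\infty$ with $n/n_b\to\infty$.

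**Step 1.** Draw $W$ once, independently of the data, and censor the data by $G_W$.

**Step 2.** Split the sample into $\lfloor n/n_b\rfloor$ disjoint blocks of size $n_b$. Compute $\sqrt{n_b}\,|\widehat V_{n_b}-\widehat S_{n_b}|$ from each block alone. Let $\widehat c$ be the empirical $(1-\alpha)$-quantile of these values.

**Step 3.** Reject if $\widehat\theta_n$ is an endpoint of $\Theta_0$, or if
$$\sqrt n\,|\widehat V_n-\widehat S_n|=\sqrt n\,|\widehat S_n|\,|R_n-1|>\widehat c .$$

**Theorem 4.** *Assume R1–R6, C1 and C2. If the family is correctly specified with $\theta_0$ interior to $\Theta_0$, the rejection probability tends to $\alpha$. If the family is misspecified, the rejection probability tends to $1$. Both statements hold conditionally on almost every $W$, and therefore unconditionally.*

Under the alternative we do not assume that the pseudo-true value is unique or interior, or that $S_G$ is nonzero. The proof is in Appendix D.

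## 5 Clayton, Frank, Gumbel, Joe and Gaussian Copulas

The five families used by Zhou (2021) are as follows.

| Family | $\mathbb C(u;\theta)$ | $\Theta$ | $\theta_I$ |
|---|---|---|---|
| Clayton | $(u_1^{-\theta}+u_2^{-\theta}-1)^{-1/\theta}$ | $(0,\infty)$ | 0 |
| Frank | $-\theta^{-1}\log\{1-(1-e^{-\theta u_1})(1-e^{-\theta u_2})/(1-e^{-\theta})\}$ | $\mathbb R$ | 0 |
| Gumbel | $\exp\{-(t_1^\theta+t_2^\theta)^{1/\theta}\}$, $\ t_r=-\log u_r$ | $(1,\infty)$ | 1 |
| Joe | $1-(t_1^\theta+t_2^\theta-t_1^\theta t_2^\theta)^{1/\theta}$, $\ t_r=1-u_r$ | $(1,\infty)$ | 1 |
| Gaussian | $\Phi_2(\Phi^{-1}(u_1),\Phi^{-1}(u_2);\theta)$ | $(-1,1)$ | 0 |

**Theorem 5.** *Each of these families satisfies R3–R6 and C1.*

The proof is in Appendix E. Letting the follow-up grow gives a statement about the whole unit square.

**Corollary 1.** *Let $\mathbb C^0$ satisfy R2. Then $\mathbb C^0$ belongs to a given one of these five families if and only if the equivalence for that family holds under every independent censoring distribution with finite follow-up.*

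Indeed, apply Theorem 1 with constant $C_r=\tau_r$, so that $\mathcal O=(H_1(\tau_1),1)\times(H_2(\tau_2),1)$, and let $H_r(\tau_r)\downarrow0$. By R3, the resulting $\theta_0$ does not depend on $\tau$.

## 6 Concluding Remarks

The information matrix equivalence characterizes a survival copula family once the censoring distribution is allowed to vary. Every fixed censoring distribution misses some wrong copulas, whereas every fixed wrong copula satisfying R2 is detected by almost every distribution of the form (3).

The converse is proved for two event times and a scalar parameter, whereas the forward implication of Zhou (2021) allows a vector parameter. Our consistency statement concerns fixed alternatives and is not uniform. The test is randomized, and we have not studied its finite-sample power or the choice of the $a_k$ and $n_b$.

## References

- Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.
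- Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* 58.
- Chen, X., Fan, Y., Pouzo, D. and Ying, Z. (2010). Estimation and model selection of semiparametric multivariate survival functions under general censorship. *J. Econometrics* 157.
- Escanciano, J. C. and de Uña-Álvarez, J. (2026). Goodness-of-fit tests for censored and truncated data: maximum mean discrepancy over regular functionals. arXiv:2602.08108.
- Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* 11.
- Glidden, D. V. (1999). Checking the adequacy of the gamma frailty model for multivariate failure times. *Biometrika* 86.
- Golden, R. M. and Hosseinpourkhoshkbari, R. (2026). Detection of cognitive diagnostic model misspecification using new Lancaster–Chesher information matrix tests. arXiv:2608.22554.
- Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. *Scand. J. Statist.* 42.
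- Hjort, N. L. (1992). On inference in parametric survival data models. *Int. Statist. Rev.* 60.
- Huang, W. and Prokhorov, A. (2014). A goodness-of-fit test for copulas. *Econometric Rev.* 33.
- Oakes, D. (1989). Bivariate survival models induced by frailties. *J. Amer. Statist. Assoc.* 84.
- Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.
- Prentice, R. L. and Cai, J. (1992). Covariance and survivor function estimation using censored multivariate failure time data. *Biometrika* 79.
- Presnell, B. and Boos, D. D. (2004). The IOS test for model misspecification. *J. Amer. Statist. Assoc.* 99.
- Prokhorov, A., Schepsmeier, U. and Zhu, Y. (2019). Generalized information matrix tests for copulas. *Econometric Rev.* 38.
- Schumann, M. (2026). The panel information matrix test. arXiv:2610.12350.
- Shih, J. H. (1998). A goodness-of-fit test for association in a bivariate survival model. *Biometrika* 85.
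- Shih, J. H. and Louis, T. A. (1995). Inferences on the association parameter in copula models for bivariate survival data. *Biometrics* 51.
- Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.
- Stinchcombe, M. B. and White, H. (1998). Consistent specification testing with nuisance parameters present only under the alternative. *Econometric Theory* 14.
- Sun, T., Cheng, Y. and Ding, Y. (2023). An information ratio-based goodness-of-fit test for copula models on censored data. *Biometrics* 79.
- White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50.
- Zhang, S., Okhrin, O., Zhou, Q. M. and Song, P. X.-K. (2016). Goodness-of-fit test for specification of semiparametric copula dependence models. *J. Econometrics* 193.
- Zhou, Q. M. (2021). Information matrix equivalence in the presence of censoring: a goodness-of-fit test for semiparametric copula models with multivariate survival data. arXiv:2109.09782.
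- Zhou, Q. M., Song, P. X.-K. and Thompson, M. E. (2012). Information ratio test for model misspecification in quasi-likelihood inference. *J. Amer. Statist. Assoc.* 107.

# Appendix

Two facts are used repeatedly.

**(F1)** At the data, $t_*\ge\min(1-Y_1,1-Y_2)$. Since the $Y_r$ are uniform, $\Lambda^mt_*^{-2/3}$ has an integrable bound that does not involve the censoring. The expectation of this bound is bounded uniformly over copulas.

**(F2)** If a function $f_1(u_1)+f_2(u_2)$ on $(0,1)^2$ tends to $0$ as either argument tends to $1$, then it is identically zero.

## A Proof of Theorem 1

### A.1 Correct specification

Condition on the effective censoring point $z$, where $z_r=\max(Z_r,H_r(D_r))$. The law of $(U,\delta)$ is determined by the copula on $[z_1,1]\times[z_2,1]$. Almost surely the interior of this rectangle lies in $\mathcal O$, and on its upper edges all copulas agree. We may therefore take $\mathbb C^0=\mathbb C(\cdot;\theta_0)$.

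Under $\mathbb C(\cdot;\theta)$, the pair $(U,\delta)$ has density $L_\delta$ with respect to a measure that does not depend on $\theta$. This measure is Lebesgue measure in each uncensored coordinate and the unit mass at $z_r$ in each censored one. Write $\mathbb E_\theta$ for the corresponding expectation, averaged over $z$.

For $f=1$ and $f=\ell'$, we have $(Lf)'=L(\ell'f+f')$. By R5, (F1) and Fubini's theorem, $\mathbb E_\theta f$ is an indefinite integral of $\mathbb E_\theta[\ell'f+f']$. The latter is continuous in $\theta$, by Scheffé's lemma and uniform integrability. Taking $f=1$ and then $f=\ell'$ gives (1) at every $\theta$. Jensen's inequality shows that $\theta_0$ is pseudo-true.

Suppose the new observable region is nonempty. Then uncensored pairs have a positive density on it. Another maximizer would have the same copula density there, so it equals $\theta_0$ by R3. If $V_G(\theta_0)=0$, then $\mathbb C_{12}'=0$ on an open set, and hence everywhere. By (F2) this gives $\mathbb C'=0$, contrary to R4.

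### A.2 Differentiating with respect to the censoring times

For $k=1,2$, put $\varphi_\delta=\partial_\theta^kL_\delta/L_\delta$. This is $\ell'$ for $k=1$ and $\ell''+\ell'^2$ for $k=2$. Let $m^{(k)}(\theta,w)$ be its expectation when $Z_r$ is replaced by $\max(Z_r,w_r)$. With $H(d)$ the point obtained by applying $H_r$ to the $r$th coordinate of $d$,
$$
\big(\mathbb E_G\ell',\ V_G-S_G\big)=\int\big(m^{(1)},m^{(2)}\big)(\theta,H(d))\,G(\mathrm dd). \tag{4}
$$
By R5 and (F1), $m^{(k)}$ is continuously differentiable in $\theta$. It and its derivative are bounded uniformly in $w$, locally in $\theta$.

Define
$$
\kappa^{(k)}=\varphi_{11}-\varphi_{10}-\varphi_{01}+\varphi_{00},\qquad P^{(k)}=\varphi_{11}-\varphi_{10},\qquad Q^{(k)}=\varphi_{11}-\varphi_{01}.
$$
Let $\omega=\mathbb C^0/\mathbb C$. This function is Lipschitz on each $[\epsilon,1]^2$ and equals $1$ on the upper edges. Its derivatives $\omega_1,\omega_2$ are locally bounded functions. Its distributional derivative $\omega_{12}$ is the measure $\mathrm d\mathbb C^0/\mathbb C$ plus an absolutely continuous part. For $\theta\in\bar\Theta$, define the locally finite signed measure
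$$
\mu^{(k)}_\theta=\mathbb C\,\big[\kappa^{(k)}\omega_{12}-(\rho-1)\big(h_2P^{(k)}\omega_1+h_1Q^{(k)}\omega_2\big)\big]. \tag{5}
$$

**Lemma 1.** *For $\theta\in\Theta$ and a compact rectangle $\mathcal R\subset(0,1)^2$, the rectangular increment of $m^{(k)}(\theta,\cdot)$ over $\mathcal R$ equals $\int_{\mathcal R}\pi\,\mathrm d\mu_\theta^{(k)}$.*

*Proof.* First ignore $Z$. For smooth $g_0,g_1$ and fixed $y$, the increment of $w\mapsto g_{I(y\ge w)}(\max(y,w))$ from $s$ to $t$ is
$$
I(s\le y<t)(g_0-g_1)(y)+\int_s^tI(y<w)\,\partial g_0(w)\,\mathrm dw .
$$
Apply this in both coordinates and take expectations, using $\Pr(Y_1\in\mathrm du_1,Y_2<u_2)=\mathbb C_1^0(u)\,\mathrm du_1$. The increment is the mass given to $\mathcal R$ by
$$
\kappa^{(k)}\mathrm d\mathbb C^0+\big[\partial_2(\varphi_{00}-\varphi_{10})\,\mathbb C_1^0+\partial_1(\varphi_{00}-\varphi_{01})\,\mathbb C_2^0+(\partial_1\partial_2\varphi_{00})\,\mathbb C^0\big]\mathrm du. \tag{6}
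$$

If $\mathbb C^0=\mathbb C$, the density of (6) is
$$
\varphi_{11}\mathbb C_{12}-\partial_2(\varphi_{10}\mathbb C_1)-\partial_1(\varphi_{01}\mathbb C_2)+\partial_1\partial_2(\varphi_{00}\mathbb C).
$$
This is zero, because each of the four terms equals $\partial_\theta^k\mathbb C_{12}$. Hence substituting $\mathbb C^0=\mathbb C\omega$ in (6) leaves no term in $\omega$ itself.

Direct differentiation gives $\partial_2\varphi_{00}=h_2(\varphi_{01}-\varphi_{00})$ and $\partial_2\varphi_{10}=\rho h_2P^{(k)}$. So the coefficient of $\omega_1$ is
$$
\kappa^{(k)}\mathbb C_2+\mathbb C_2\big(P^{(k)}-\kappa^{(k)}-\rho P^{(k)}\big)=-\mathbb C(\rho-1)h_2P^{(k)} .
$$
The coefficient of $\omega_2$ follows by symmetry, so (6) equals (5). This measure does not charge horizontal or vertical lines.

Finally, given $Z$, the rectangle $\mathcal R$ is replaced by $\mathcal R\cap\{w_1>Z_1,w_2>Z_2\}$. Averaging over $Z$ produces the factor $\pi$. ∎

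The points $H(d_j)$ form a product of two dense subsets of $[0,1]$. Lemma 1 therefore has the following consequence:
$$
\beta_1m^{(1)}(\theta,H(d_j))+\beta_2m^{(2)}(\theta,H(d_j))=0\ \text{ for all } j
\quad\Longrightarrow\quad \beta_1\mu_\theta^{(1)}+\beta_2\mu_\theta^{(2)}=0\ \text{ on }\mathcal O. \tag{7}
$$

### A.3 Uniqueness at a fixed parameter

**Lemma 2.**
(i) *If a nontrivial linear combination of $\mu_{\theta_I}^{(1)}$ and $\mu_{\theta_I}^{(2)}$ vanishes on $\mathcal O$, then $\mathbb C^0=\Pi$ on $\mathcal O$.*
(ii) *If $\theta\in\Theta$ and $\mu_\theta^{(1)}=\mu_\theta^{(2)}=0$ on $\mathcal O$, then $\mathbb C^0=\mathbb C(\cdot;\theta)$ on $\mathcal O$.*

*Proof.* (i) At $\theta_I$ we have $\rho=1$ and $\kappa^{(k)}=\Pi\,\partial_1\partial_2(\partial_\theta^k\mathbb C/\Pi)$. By R4 and (F2), the analytic functions $\kappa^{(1)}$ and $\kappa^{(2)}$ are linearly independent. The hypothesis thus says that $f\omega_{12}=0$ on $\mathcal O$ for an analytic $f\not\equiv0$.

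By R2, $\omega_{12}$ does not charge $\{f=0\}$, so $\omega_{12}=0$ on $\mathcal O$. Integrating over the rectangle with corners $u$ and $(1,1)$ gives $\omega(u)=1$.

(ii) By (i), we may assume $\theta\ne\theta_I$. Put $a=(\log\mathbb C)'$. For $k=1$, the functions $\varphi_{00},\varphi_{10},\varphi_{01},\varphi_{11}$ are
$$a,\qquad a+b_1,\qquad a+b_2,\qquad a+b_1+b_2+\kappa .$$
Those for $k=2$ arise from these through $\varphi\mapsto\varphi'+\varphi^2$. Therefore $\kappa^{(1)}=\kappa$, $P^{(1)}=\kappa+b_2$, $Q^{(1)}=\kappa+b_1$, and
$$
\begin{aligned}
\kappa^{(2)}&=\kappa'+\kappa(\kappa+2a+2b_1+2b_2)+2b_1b_2,\\
P^{(2)}&=\kappa'+b_2'+(\kappa+b_2)(\kappa+2a+2b_1+b_2),
\end{aligned}
$$
with the symmetric formula for $Q^{(2)}$. It follows that
$$
\kappa^{(1)}P^{(2)}-\kappa^{(2)}P^{(1)}=A,\qquad \kappa^{(1)}Q^{(2)}-\kappa^{(2)}Q^{(1)}=B. \tag{8}
$$

*Case R6(a).* Work on the rectangle with corners $u^0\in\mathcal O$ and $(1,1)$. The equation $\mu^{(1)}_\theta=0$ says that $\omega_{12}$ is a bounded function $\Xi$ with $|\Xi|\le K(|\omega_1|+|\omega_2|)$. The boundary values give $\omega(u)-1=\int_{u_1}^1\int_{u_2}^1\Xi$. Hence, almost everywhere,
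$$
|\Xi(u)|\le K\int_{u_2}^1|\Xi(u_1,s)|\,\mathrm ds+K\int_{u_1}^1|\Xi(s,u_2)|\,\mathrm ds .
$$
For the norm $\|\Xi\|=\operatorname{ess\,sup}e^{\gamma(u_1+u_2)}|\Xi(u)|$, this gives $\|\Xi\|\le(2K/\gamma)\|\Xi\|$. Taking $\gamma>2K$ yields $\Xi=0$, so $\omega=1$.

*Case R6(b).* Remove from $\mathcal O$ the zeros of $\rho-1$, $\kappa$, $A$, $B$ and $\Omega$. What remains is an open set of full Lebesgue measure in $\mathcal O$. On it, (8) and $\kappa^{(1)}\mu^{(2)}_\theta-\kappa^{(2)}\mu^{(1)}_\theta=0$ give
$$h_2A\omega_1+h_1B\omega_2=0,\qquad\text{that is,}\qquad \omega_1=N\omega_2 .$$
Then $\mu^{(1)}_\theta=0$ gives $\omega_{12}=M\omega_2$. Thus $g=\omega_2$ satisfies, in the sense of distributions,
$$
\partial_1g=Mg,\qquad \partial_2g=\big(M/N-\partial_2\log|N|\big)g .
$$
Since $g$ is locally bounded and the coefficients are smooth, $g$ is smooth. Equating its two mixed derivatives gives $\Omega g=0$. So $\omega_2=\omega_1=0$ almost everywhere on $\mathcal O$.

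A locally Lipschitz function with zero gradient on the connected open set $\mathcal O$ is constant. The boundary values show that the constant is $1$. ∎

### A.4 Letting the parameter vary

**Lemma 3.** *The set $\mathcal T$ of $\theta\in\Theta$ for which $\mu_\theta^{(1)}$ and $\mu_\theta^{(2)}$ are linearly dependent on $\mathcal O$ is countable.*

*Proof.* For compact rectangles $\mathcal R,\mathcal R^*\subset\mathcal O$, consider the determinant
$$\mu_\theta^{(1)}(\mathcal R)\,\mu_\theta^{(2)}(\mathcal R^*)-\mu_\theta^{(2)}(\mathcal R)\,\mu_\theta^{(1)}(\mathcal R^*).$$
By (6) and R3, it is analytic in $\theta\in\bar\Theta$. Linear dependence means that all these determinants vanish.

Suppose $\mathcal T$ is uncountable. Then every determinant vanishes on all of $\bar\Theta$, and Lemma 2(i) gives $\mathbb C^0=\Pi$ on $\mathcal O$.

In that case $\omega=\Pi/\mathbb C$ is analytic, and both $\nabla\omega$ and $\rho-1$ are $O(\theta-\theta_I)$. By (5), the density of $\mu_\theta^{(k)}/(\theta-\theta_I)$ converges locally uniformly, as $\theta\to\theta_I$, to $-\kappa^{(1)}\kappa^{(k)}$ evaluated at $\theta_I$. The determinants vanish in this limit too. So $\kappa^{(1)}\kappa^{(1)}$ and $\kappa^{(1)}\kappa^{(2)}$ are linearly dependent on $\mathcal O$ at $\theta_I$. By analyticity, this contradicts the linear independence of $\kappa^{(1)}$ and $\kappa^{(2)}$ shown in Lemma 2(i). ∎

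### A.5 Misspecification

Let $v_j(\theta)=(m^{(1)},m^{(2)})(\theta,H(d_j))\in\mathbb R^2$, and let $v_0(\theta)$ be the right side of (4) for $G=G_0$. The equivalence holds under $G_W$ exactly when, for some $\theta\in\Theta$,
$$
v_0(\theta)+\sum_{j\ge1}a_jW_jv_j(\theta)=0. \tag{9}
$$
This is a $\sigma$-compact, hence measurable, set of sequences $W$. Assume that the family is misspecified.

*Solutions in $\mathcal T$.* Fix $\theta\in\mathcal T$. By (7) and Lemma 2(ii), $v_j(\theta)\ne0$ for some $j\ge1$. Given the other weights, at most one value of $W_j$ solves (9). By Lemma 3, almost surely no $\theta\in\mathcal T$ solves (9).

*Solutions outside $\mathcal T$.* If $\theta\notin\mathcal T$, then (7) shows that the vectors $v_j(\theta)$, $j\ge1$, span $\mathbb R^2$. So $\theta$ belongs to one of the countably many open sets
$$\Theta_{ij}=\{\theta:\det(v_i(\theta),v_j(\theta))\ne0\},\qquad i,j\ge1.$$
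Condition on all weights except $W_i$ and $W_j$. On $\Theta_{ij}$, equation (9) expresses $(W_i,W_j)$ as a continuously differentiable function of the scalar $\theta$. The image of such a function has planar Lebesgue measure zero. Hence almost surely no $\theta\in\Theta_{ij}$ solves (9).

A countable union of these null events proves part 2. ∎

## B Proof of Theorem 2

Choose a compact rectangle in $\mathcal O$, and let $\phi$ be a smooth function supported in it. For small $\eta$, the function $\mathbb C^0=\mathbb C(\cdot;\theta_0)+\eta\phi$ is a copula, because its margins are unchanged and its density remains positive.

For a function $f$ of the data, the perturbation changes $\mathbb E_{G_j}f$ by
$$\eta\int\mathbb E_{G_j}[f\mid Y=y]\,\partial_1\partial_2\phi(y)\,\mathrm dy .$$
Require this to vanish for $f=\ell'(\theta_0)$ and $f=(\ell''+\ell'^2)(\theta_0)$, for every $j$. These are $2J$ linear constraints on an infinite-dimensional space, so they have a solution $\phi\ne0$. By Appendix A.1, both identities in (1) then hold at $\theta_0$ under each $G_j$.

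By R5, as $\eta\to0$, $\mathbb E_{G_j}[\ell]$ converges in $C^2(\Theta_0)$ to its unperturbed version. By Appendix A.1, that version has a unique maximum at $\theta_0$, with negative second derivative. For small $\eta$, the perturbed function is therefore strictly concave on a fixed neighbourhood of $\theta_0$, and below its value at $\theta_0$ elsewhere on $\Theta_0$. Since $\theta_0$ is a critical point, it is the unique maximizer, and $S_{G_j}(\theta_0)>0$.

Finally, $\mathbb C^0$ agrees with $\mathbb C(\cdot;\theta_0)$ on a nonempty open subset of $\mathcal O$, but not on all of $\mathcal O$. By R3, it agrees on $\mathcal O$ with no member of the family. ∎

## C Proof of Theorem 3

### C.1 The Kaplan–Meier estimator

Fix $r$ and suppress it. Write $F=1-H$ and $\widehat F=1-\widehat H$. For subject $i$, put
$$
\mathcal N_i(s)=\delta_iI(X_i\le s),\qquad \mathcal J_i(s)=I(X_i\ge s),\qquad \mathcal M_i=\mathcal N_i-\int\mathcal J_i\,\mathrm dF/H .
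$$
Bars denote sample averages. Let $y(s)=\Pr(X\ge s)$, which is bounded below on $[0,\tau]$ by C2.

We use two standard facts (Andersen et al., 1993, Section IV.3). First, $\widehat H$ is uniformly consistent on $[0,\tau]$. Second, on the event $\bar{\mathcal J}(\tau)>0$,
$$
\widehat F(s)-F(s)=H(s)\int_0^s\frac{\widehat H(v-)}{H(v)\bar{\mathcal J}(v)}\,\mathrm d\bar{\mathcal M}(v).
$$

Put $\chi_i(s)=F(s)^{-1/3}H(s)\int_0^s\mathrm d\mathcal M_i/y$, with the convention $0/0=0$, and let $\zeta_n=n^{-1/2}\sum_i\chi_i$. The variables $\chi_i(s)$ are centred, and their variances are bounded uniformly in $s$. We claim that
$$
\sup_{s\le\tau}|\zeta_n|=O_p(1),\qquad \sup_{s\le\tau}\big|\sqrt n\,F^{-1/3}(\widehat F-F)-\zeta_n\big|=o_p(1).
$$

We argue as in Gill (1983). For a predictable process $e$, integration by parts gives
$$\sup_sF(s)^{-1/3}\Big|\int_0^se\,\mathrm d\bar{\mathcal M}\Big|\le2\sup_s\Big|\int_0^sF^{-1/3}e\,\mathrm d\bar{\mathcal M}\Big| .$$
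The integral on the right, multiplied by $\sqrt n$, has predictable variation at most $\sup e^2\int_0^\tau F^{-2/3}\mathrm dF/H$, and this last integral is finite. Lenglart's inequality gives the first claim with $e=1/y$. It gives the second with $e=I(\bar{\mathcal J}>0)\widehat H(\cdot-)/(H\bar{\mathcal J})-1/y$, which tends to zero uniformly in probability.

We also need a lower bound. We have $\widehat F\ge\bar{\mathcal N}$ and $\mathbb E\bar{\mathcal N}\ge y(\tau)F$. For the uniform empirical distribution function $\mathbb G_n$, the supremum of $t/\mathbb G_n(t)$ over $t$ from the smallest observation onward is $O_p(1)$ (Shorack and Wellner, 1986, Chapter 10). Hence, for a suitable $\epsilon>0$ and large $K$, the following event has probability arbitrarily close to one for large $n$:
$$
\widehat U_{ir}\ge\epsilon\ \text{ for all }i,r,\qquad 1-\widehat U_{ir}\ge(1-U_{ir})/K\ \text{ whenever }\delta_{ir}=1 .
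$$
We work on this event.

### C.2 Part 1

Both $|f(\theta,\widehat U)|$ and $|f(\theta,U)|$ are at most $K\Lambda^m$, with $\Lambda$ evaluated at $U$. On $\{t_*\ge\eta\}$, their difference tends to zero uniformly, by R5. By (F1), the average contribution of $\{t_*<\eta\}$ is small when $\eta$ is small. The uniform law of large numbers for a dominated class, continuous in a compact parameter, completes the proof.

### C.3 Part 2

Part 1 gives $\widehat\theta_n\to\theta_0$ and $\widehat S_n\to S:=S_G(\theta_0)$ in probability. Let $f$ be a linear combination of $\ell'$ and $\Delta=\ell''+\ell'^2$ at $\theta_0$, so that $\mathbb E_Gf=0$.

If some $U_r=1$, then almost surely $\widehat U_r=1$ and $\delta_r=0$. The likelihood is then free of $\theta$, so $f(U)=f(\widehat U)=0$. For such observations set $g_{nr}=g_r=0$. For all others, set
$$
g_{nr}=(1-U_r)^{1/3}\int_0^1\partial_rf\big(U+s(\widehat U-U)\big)\,\mathrm ds,\qquad g_r=(1-U_r)^{1/3}\partial_rf(U).
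$$

Along this segment, the distance of the $r$th coordinate from $1$ is at least $(1-s)(1-U_r)$, and $t_*$ shrinks by at most the factor $K$. Since $(1-s)^{-1/3}$ is integrable, R5 and C1 give $|g_{nr}|+|g_r|\le K\Lambda^mt_*^{-2/3}$. Also $g_{nr}-g_r\to0$ uniformly on $\{\max_rU_r\le1-\eta\}$. By (F1), $\mathbb P_n|g_{nr}-g_r|=o_p(1)$. Appendix C.1 now yields
$$
\sqrt n\,\mathbb P_n\{f(\widehat U)-f(U)\}=-\sum_r\mathbb P_n\{g_r\,\zeta_{nr}(X_r)\}+o_p(1).
$$

On the right, $\mathbb P_n$ may be replaced by integration over an independent observation. To see this, truncate $g_r$ at a fixed level.

- The discarded part contributes at most $\sup|\zeta_{nr}|$ times the sample and population means of the tail of $|g_r|$. This is small when the level is large.
- For the bounded part, the replacement error is $n^{-3/2}$ times a double sum with a degenerate, square-integrable kernel. The off-diagonal terms contribute variance $O(1/n)$. The diagonal terms contribute $O_p(n^{-1/2})$, because $|\chi_{ir}(X_{ir})|\le K(1-Y_{ir})^{-1/3}$.

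Consequently,
$$
\sqrt n\,\mathbb P_nf(\widehat U)=\sqrt n\,\mathbb P_n\{f(U)+\psi_1+\psi_2\}+o_p(1).
$$
Here $\psi_r$ for subject $i$ is $-\mathbb E_G[g_r\,\chi_{ir}(X_r)]$, the expectation being over an independent observation. It is a centred function of $(X_{ir},\delta_{ir})$ alone, and it is square-integrable by Minkowski's inequality.

The mean value theorem and part 1 give $\sqrt n(\widehat\theta_n-\theta_0)=S^{-1}\sqrt n\,\mathbb P_n\ell'(\theta_0,\widehat U)+o_p(1)$. In the same way,
$$
\sqrt n(\widehat V_n-\widehat S_n)=\sqrt n\,\mathbb P_nf(\widehat U)+o_p(1),\qquad f=\Delta+\beta\ell',\quad \beta=\mathbb E_G[\Delta'(\theta_0)]/S .
$$
The central limit theorem proves part 2, with
$$
\sigma^2=S^{-2}\operatorname{Var}\{f(U)+\psi_1+\psi_2\}. \tag{10}
$$

### C.4 Part 3

Suppose $\sigma^2=0$, so that $f+\psi_1+\psi_2=0$ almost surely. Each point $(X,\delta)=(d_j,(0,0))$ with $H(d_j)\in\mathcal O$ is an atom of the data. At these points $f=(\mathbb C''+\beta\mathbb C')/\mathbb C$.

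This analytic function therefore has zero increments over a dense set of rectangles in $\mathcal O$. Its mixed derivative vanishes on $\mathcal O$, and hence on $(0,1)^2$. By (F2), $\mathbb C''+\beta\mathbb C'=0$, contrary to R4. ∎

## D Proof of Theorem 4

Condition on $W$. Almost surely $G_W$ has an atom at every $d_k$, so the observable region is unchanged.

Under correct specification, Theorems 1 and 3 show that $\widehat\theta_n$ is interior with probability tending to one. They also show that $\sqrt n(\widehat V_n-\widehat S_n)$ converges in law to $\mathcal N(0,S^2\sigma^2)$, with $S\sigma>0$. The block statistics are independent and identically distributed, their number tends to infinity, and their law tends to that of $|\mathcal N(0,S^2\sigma^2)|$. By Chebyshev's inequality, $\widehat c$ converges in probability to the $(1-\alpha)$-quantile of this law. The rejection probability therefore tends to $\alpha$.

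Under misspecification, Theorem 1 and compactness give, for almost every $W$,
$$
c_0:=\min_{\theta\in\Theta_0}\big\{|\mathbb E_{G_W}\ell'|+|V_{G_W}-S_{G_W}|\big\}>0 .
$$
If $\widehat\theta_n$ is an endpoint, the test rejects. Otherwise $\mathbb P_n\ell'(\widehat\theta_n,\widehat U)=0$, and Theorem 3(1) gives $|\widehat V_n-\widehat S_n|\ge c_0-o_p(1)$. The same result bounds $|\widehat V_{n_b}-\widehat S_{n_b}|$ by a constant with probability tending to one. Thus $\widehat c=O_p(\sqrt{n_b})=o_p(\sqrt n)$, and the rejection probability tends to one. ∎

## E Proof of Theorem 5

R3 is clear from the formulas and the strict monotonicity of Kendall's tau in $\theta$. The singularities of the Clayton and Frank formulas at $\theta=0$ are removable.

We may compute $\Omega$ in any coordinates $x=x(u_1)$, $y=y(u_2)$. Such a change multiplies $N$ by the ratio of the two Jacobians, $M$ by the first Jacobian, and $\Omega$ by their product. Reparametrizing $\theta$ multiplies $\kappa,b_1,b_2$ by a common factor and $A,B$ by its cube. It therefore leaves $N$, $M$ and $\Omega$ unchanged.

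### E.1 Clayton copula

Each $L_\delta$ is positive and analytic up to the upper edges. This gives R5, C1 and the limits in R4. Since $\rho=1+\theta$, we have $\kappa=1/(1+\theta)$, and R6(a) holds.

For $\theta>0$, as $u_2\to0$,
$$\log\mathbb C=\log u_2-\theta^{-1}(u_1^{-\theta}-1)u_2^\theta+O(u_2^{2\theta}),$$
and this expansion may be differentiated in $\theta$. Hence $\mathbb C''/\mathbb C'\sim\log u_2$ is not constant. At $\theta=0$, with $x=-\log u_1$ and $y=-\log u_2$, we have $\mathbb C'=\Pi xy$ and $\mathbb C''=\Pi xy(xy-x-y)$. This proves R4.

### E.2 Frank copula

R5, C1 and the limits in R4 hold as in Appendix E.1. At $\theta=0$,
$$\mathbb C'=\tfrac12\Pi(1-u_1)(1-u_2),\qquad \mathbb C''=\tfrac13\mathbb C'(1-2u_1)(1-2u_2),$$
which are linearly independent.

For $\theta\ne0$ we prove R6(b). This also gives R4, because a linear relation between $\mathbb C'$ and $\mathbb C''$ would force $A=0$ by (8). Put
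$$
x=\frac{1-e^{-\theta u_1}}{1-e^{-\theta}},\quad y=\theta u_2,\quad q=e^{-y},\quad E=1-x+xq,\quad s=\theta\,\mathbb C=-\log E .
$$
All the quantities in (2) are rational in $(u_2,q,s)$, with coefficients analytic in $u_1$.

For fixed $u_1$, these three functions of $u_2$ are algebraically independent. Indeed, continuing $q$ around $0$ shifts $u_2$ alone, and continuing it around $1-1/x$ shifts $s$ alone. We may thus treat them as free variables, and let first $u_2\to\infty$ and then $s\to\infty$. Both limits commute with $\partial_x$ and $\partial_y$ on rational functions that remain finite.

At fixed $u$, differentiation in $\theta$ is $u_2\partial_y$ plus terms of lower degree in $u_2$. So, after $\kappa,b_r$ are divided by $u_2$ and $A,B$ by $u_2^3$, the first limit replaces the prime by $\partial_y$.

Let $p=xq/E$ and $\nu=q/(1-q)$. Then
$$
s_x=\frac{1-q}E,\quad s_y=p,\quad s_{xy}=\frac q{E^2},\quad p_y=-p(1-p),\quad \nu_y=-\nu(1+\nu).
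$$
In the second limit we obtain
$$
b_1=\nu+p,\qquad b_2=p-1,\qquad \kappa=-\nu,\qquad A=-2p(1-p)^2,\qquad B=2p(1-p)(\nu+p),
$$
together with $h_1/h_2=1/(x\nu)$ and $(\rho-1)h_1=1/(xE)$. Since $\nu+p=\nu/E$ and $1-p=(1-x)/E$, it follows that
$$
N=\frac1{x(1-x)},\qquad M=\frac{1+\nu}{x(1-x)},\qquad \Omega=\frac{\nu(1+\nu)}{x(1-x)} .
$$
None of these limits is zero, so R6(b) holds.

### E.3 Gumbel and Joe copulas

**Conditions R4 and R6.** Use the coordinates $x=\log u_1$ and $y=-\log t_2$. Write $t=t_1$ and $\varepsilon=e^{-\theta y}$. For $\theta\ge1$, $\log\mathbb C$ is analytic in $(\theta,x,\varepsilon)$ near $\varepsilon=0$, and
$$
\log\mathbb C=x-g\varepsilon+O(\varepsilon^2),\qquad g=\frac{t^{1-\theta}}\theta\ \text{ (Gumbel)},\qquad g=\frac{t^{1-\theta}-t}{\theta(1-t)}\ \text{ (Joe)} .
$$
As $y\to\infty$, both $\mathbb C'$ and $\mathbb C''$ tend to $0$, and $\mathbb C''/\mathbb C'\sim-y$. By symmetry, this proves R4.

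Now let $\theta>1$, and put
$$
\lambda=\partial_x\log g,\quad z=(\log\theta g)'-y,\quad d=\{\log(\lambda/\theta)\}',\quad j=\lambda''/\lambda',\quad \Gamma=d^2+d'-jd .
$$
We work at values of $x$ where $\lambda,\lambda'>0$. Write $\approx$ for equality up to a relative error $O(y^m\varepsilon)$. By the analyticity just noted, such errors keep their form under differentiation. We find
$$
h_1\approx1,\quad h_2\approx\theta g\varepsilon,\quad \rho-1\approx\lambda,\quad \kappa\approx\frac{\lambda'}{1+\lambda},\quad b_2\approx z,\quad b_1\approx-\lambda g\varepsilon(z+d).
$$
Also $\kappa'+\kappa^2=j\kappa+O(y^m\varepsilon)$ and $b_1'\approx-\lambda g\varepsilon\{(z+d)^2+z'+d'\}$. Substitution in (2) gives
$$
A\approx-\kappa(z^2+jz-z'),\qquad B\approx\kappa\lambda g\varepsilon\,(z^2+jz-z'-\Gamma),
$$
and therefore
$$
N\approx\frac\lambda\theta\Big(1-\frac\Gamma{z^2+jz-z'}\Big),\qquad M\approx\lambda .
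$$

For the Gumbel family,
$$\lambda=\frac{\theta-1}t,\qquad z=-\log t-y,\qquad j=z'=0,\qquad \Gamma=-\frac2{\theta^2(\theta-1)} .$$
Hence $\Omega=-2\theta\Gamma/(tz^3)+O(y^{-4})$, which is not identically zero.

For the Joe family, we use the general expansion $\Omega=\theta y^{-2}\partial_x\Gamma+O(y^{-3})$ and the identity $\Gamma=2/\theta^2-2\lambda'/(\theta\lambda)+j/\theta$. Here $t\lambda=\theta(1-t)/(1-t^\theta)-1$. As $t\to0$, we have $\lambda,\lambda'>0$ and $j=O(t^\theta\log^2t)=o(t)$, so
$$
\Gamma=-\frac2{\theta^2(\theta-1)}-\frac{2t}{\theta(\theta-1)^2}+o(t).
$$
Thus $\partial_x\Gamma\ne0$ somewhere, and $\Omega\not\equiv0$. R6(b) holds for both families.

**Conditions R5 and C1.** Let $\Sigma=t_1^\theta+t_2^\theta$ for Gumbel and $\Sigma=t_1^\theta+t_2^\theta-t_1^\theta t_2^\theta$ for Joe, and put $\varrho=\Sigma^{1/\theta}$. In both cases
$$
\ell=\Psi_\delta+(\theta-1)\sum_r\delta_r\log t_r-\{(\theta-1)(\delta_1+\delta_2)+\delta_1\delta_2\}\log\varrho .
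$$
For Gumbel, $\Psi_\delta=-\varrho+\sum_r\delta_rt_r+\delta_1\delta_2\log(\theta-1+\varrho)$. For Joe, $\Psi_{00},\Psi_{10},\Psi_{01},\Psi_{11}$ are the logarithms of $1-\varrho$, $1-t_2^\theta$, $1-t_1^\theta$ and $\theta-1+\Sigma$. Each $\Psi_\delta$ is a smooth function of $(\theta,u,\varrho,t_1^\theta,t_2^\theta)$ on the compact range arising from $\Theta_0\times[\epsilon,1]^2$. On that range $t_r$ is comparable to $1-u_r$.

Let $t^+=\max(t_1,t_2)$ and $l=1+|\log t^+|$. Because $\min\Theta_0>1$,
$$
|\partial_\theta^k\Sigma|\le K\Sigma\,l^k,\qquad |\partial_r\partial_\theta^k\Sigma|\le K\Sigma\,l^k/t^+ .
$$
So the $\theta$-derivatives of $\log\varrho$ are $O(l^m)$, and their $u_r$-derivatives are $O(l^m/t^+)$. The corresponding bounds for $\varrho$ carry an extra factor $t^+$.

If $\delta\ne(0,0)$, then $Kt^+\ge\max(t_*,1-u_r)$, which gives both required bounds. If $\delta=(0,0)$, only $\Psi_{00}$ is present, and $t^+l^m$ and $(1-u_r)^{1/3}l^m$ are bounded. The continuity in R5 follows from the same formula, since $t^+l^m\to0$ as $t^+\to0$.

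### E.4 Gaussian copula

Let $\phi$ and $\phi_2$ be the univariate and bivariate standard normal densities. Put
$$
x=\Phi^{-1}(u_1),\quad y=\Phi^{-1}(u_2),\quad \xi=\frac{x-\theta y}{\sqrt{1-\theta^2}},\quad \eta=\frac{y-\theta x}{\sqrt{1-\theta^2}} .
$$
Since $\partial_\theta\mathbb C=\phi_2$, the ratio $\mathbb C''/\mathbb C'=\partial_\theta\log\phi_2$ is not constant, and R4 follows.

**Condition R6.** Let $\theta\ne0$. In this paragraph and the next, reparametrize so that the prime means $(1-\theta^2)\partial_\theta$. Then $\xi'=-\eta$, $\eta'=-\xi$ and $(\log\phi_2)'=\theta+\xi\eta$. Take $(x,y)=s(x_0,y_0)$, with $(x_0,y_0)$ near $(1,1)$ and $s\to\infty$. All of $x,y,\xi,\eta$ are then positive and of order $s$. Let $\mathfrak e$ denote any term that, together with each of its derivatives, is $O(e^{-cs^2})$ for some $c>0$. From $\partial_x\mathbb C=\phi(x)\Phi(\eta)$ we obtain
$$
h_1=\phi(x)(1+\mathfrak e),\qquad b_1=-\phi(\eta)(\xi+\mathfrak e),\qquad \kappa=\theta+\xi\eta+\mathfrak e,\qquad (\rho-1)h_1=\mathfrak e,
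$$
and symmetrically for $h_2$ and $b_2$. Substitution in (2) gives
$$
B=\phi(\eta)\{\wp(\xi,\eta)+\mathfrak e\},\qquad A=\phi(\xi)\{\wp(\eta,\xi)+\mathfrak e\},\qquad \wp(\xi,\eta)=\xi+\theta\eta-\xi^2(\xi-\theta\eta).
$$

Because $\phi(x)\phi(\eta)=\phi(y)\phi(\xi)$, we have $N=-\wp(\xi,\eta)/\wp(\eta,\xi)+\mathfrak e$ and $M=\mathfrak e$. Hence
$$
s^2\Omega\longrightarrow-\partial_{x_0}\partial_{y_0}\log\Big|\frac{\xi^2(\xi-\theta\eta)}{\eta^2(\eta-\theta\xi)}\Big|,
$$
where $\xi,\eta$ on the right are evaluated at $(x_0,y_0)$. The four linear factors are multiples of $x_0-cy_0$, with $c=\theta,\ 1/\theta,\ \vartheta,\ 1/\vartheta$ and $\vartheta=2\theta/(1+\theta^2)$. These four numbers are distinct and nonzero. Each factor contributes a nonzero multiple of $(x_0-cy_0)^{-2}$, so the limit is not identically zero. This proves R6(b).

**Conditions R5 and C1.** On $[\epsilon,1)^2$, the variables $x$ and $y$ are bounded below. Also $e^{x^2/2}\le K/(1-u_1)$ and $\mathrm dx/\mathrm du_1=\sqrt{2\pi}\,e^{x^2/2}$, and likewise for $y$.

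For $\delta=(1,1)$, $\ell$ is a quadratic polynomial in $(x,y)$ with coefficients smooth in $\theta$. Both bounds follow.

For $\delta=(1,0)$, $\ell=\log\Phi(\eta)$. The $\theta$-derivatives of $\eta$ are linear in $(x,\eta)$, and $\eta\ge-K(1+|x|)$. Put $\eta_+=\max(\eta,0)$. Then $\partial_\theta^k\ell$ and its first derivatives in $x$ and $y$ are bounded by
$$K(1+|x|)^m(1+\eta_+)^me^{-\eta_+^2/2}.$$
This gives R5, including continuity at $u_2=1$, and C1 for $r=1$. For $r=2$, the identity $y=\theta x+\sqrt{1-\theta^2}\,\eta$ and the lower bound on $y$ give $y^2\le x^2+\eta_+^2+K$. So
$$
(1-u_2)^{1/3}\frac{\mathrm dy}{\mathrm du_2}\le Ke^{y^2/3}\le K(1-u_1)^{-2/3}e^{\eta_+^2/3},
$$
which gives C1. The case $\delta=(0,1)$ is symmetric.

For $\delta=(0,0)$, $\mathbb C$ is bounded below and $0\le\mathbb C_r\le1$. For $k\ge1$, $\partial_\theta^k\mathbb C$ is a polynomial in $(x,y)$ times $\phi_2$, so it is bounded and vanishes at the upper edges. Its $u_1$-derivative is a polynomial in $(x,\eta)$ times $\phi(\eta)$. This is at most $K(1+|x|)^m\le K(1-u_1)^{-1/3}$, and the $u_2$-derivative is symmetric. ∎
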